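# On the size of reformulations satisfying the linear independence constraint qualification in disjunctive programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality constraint $\|x\|_0\le\kappa$ on $\mathbb R^n$, $1\le\kappa<n$, is a disjunction of $\binom n\kappa$ polyhedra for which the linear independence constraint qualification of disjunctive programming (MPDC-LICQ) holds. We ask how far this model can be compressed by auxiliary variables, smooth substitutions, and splitting into several disjunctions if MPDC-LICQ is to hold at all feasible points. If the first- and second-order necessary optimality conditions are to be preserved for every smooth objective, then one disjunction must still have at least $\binom n\kappa$ polyhedra. The same bound holds for real analytic reformulations which never create spurious local minimizers. In contrast, $\kappa$ disjunctions of at most $n$ polyhedra suffice to preserve strong stationarity. For nonnegative variables, they suffice to preserve both optimality conditions as well as local minimizers. In these two cases, a disjunction of at least $n-\kappa+1$ polyhedra is necessary. Finally, we show that no reformulation of a cardinality or switching constraint by complementarity or vanishing constraints satisfies MPDC-LICQ everywhere and preserves strong stationarity.

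**MSC:** 90C30, 90C33, 90C46

## 1 Introduction

This paper is concerned with *mathematical programs with disjunctive constraints* (MPDCs),
$$
f(x)\to\min,\qquad F(x)\in D, \tag{MPDC}
$$
where $f$ and $F$ are twice continuously differentiable and $D$ is the union of given convex polyhedra $D_1,\dots,D_r$. Programs with complementarity, vanishing, switching, and cardinality constraints (MPCCs, MPVCs, MPSCs, and CCMPs) are of this type. Mehlitz [10] introduced the constraint qualification MPDC-LICQ for (MPDC). Under this condition, he derived strong stationarity of local minimizers as well as second-order optimality conditions.

In the first three classes, $D$ is a Cartesian product whose factors consist of at most two polyhedra. The model of CCMPs in [10, Section 5.3], however, contains the factor
$$
\Sigma^n_\kappa:=\{x\in\mathbb R^n\mid \|x\|_0\le\kappa\},
$$
a union of $\binom n\kappa$ subspaces. Here, $\|x\|_0$ is the number of nonzero entries of $x$. The surrogate problem of Burdakov, Kanzow, and Schwartz [3] needs only small factors, but it may have spurious local minimizers. Moreover, it is observed in [10] that its stationarity conditions are weaker whenever $\|x\|_0<\kappa$. We ask whether a better surrogate could combine small factors with the full theory of [10].

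To this end, we consider arbitrary smooth reformulations
$$
f(\pi(z))\to\min,\qquad \Phi_j(z)\in B_j,\quad j=1,\dots,l, \tag{R}
$$
where each *block* $B_j$ is a union of $r_j$ polyhedra. This format of disjunctive constraints is used e.g. in [1]. We call $\max_j r_j$ the *width* of (R). The numbers of variables and blocks are not restricted. The table lists our results on the smallest possible width if MPDC-LICQ holds at all feasible points of (R) and the indicated points are preserved for every objective $f$.

| Preserved points | $\Sigma^n_\kappa$ | $\Sigma^n_\kappa\cap\mathbb R^n_+$ |
|---|---|---|
| strongly stationary points | between $n-\kappa+1$ and $n$ | between $n-\kappa+1$ and $n$ |
| these, and second-order stationary points | exactly $\binom n\kappa$ | between $n-\kappa+1$ and $n$ |
| local minimizers (analytic $\Phi_j$ and $\pi$) | exactly $\binom n\kappa$ | between $n-\kappa+1$ and $n$ |

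Thus, the model from [10] is optimal for the second-order theory, while it can be exponentially larger than the first-order theory requires. The large lower bound is caused by the signs of the variables.

Spurious solutions created by auxiliary variables are discussed in [2, 3, 11]. The closest general results known to us are due to Levin, Kileel, and Boumal [9]. They characterize parametrizations by smooth manifolds which preserve local minimizers or stationary points, and they show that a nonlinear tangent cone rules out the latter. Such parametrizations correspond to (R) with equality constraints only, and parts (a) and (c) of our Lemma 3.5 adapt their criteria. In mixed-integer programming, Huchette and Vielma [6] study when a disjunction can be split into smaller ones, but without requirements on constraint qualifications or stationarity.

Section 2 collects notation and the results we need from [10]. In Section 3, we define reformulations and derive a local normal form. The lower bounds are proved in Section 4, and the constructions follow in Section 5. Section 6 treats specific problem classes, and Section 7 contains some final remarks.

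## 2 Preliminaries

### 2.1 Basic notation

Throughout, $1\le\kappa\le n-1$ and $[n]:=\{1,\dots,n\}$. We write $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{supp}x:=\{i\mid x_i\ne0\}$. For $S\subset[n]$, let $\mathbb R^S:=\{x\mid\operatorname{supp}x\subset S\}$. We set $\Sigma^n_{\kappa,+}:=\Sigma^n_\kappa\cap\mathbb R^n_+$. The polar cone of $A$ is $A^\circ$, the Bouligand tangent cone is $\mathcal T_A(x)$, and $\widehat{\mathcal N}_A(x):=\mathcal T_A(x)^\circ$. Analytic always means real analytic.

**Lemma 2.1.** *Let $C$ be a nonempty convex set, and let $\psi$ be an analytic map from a neighborhood of $C$ to $\mathbb R^n$. Then there is some $y\in C$ with $\psi(C)\subset\mathbb R^{\operatorname{supp}\psi(y)}$.*

*Proof.* The relative interior of $C$ is connected, open in the affine hull of $C$, and dense in $C$. By the identity theorem, the product of those components of $\psi$ which do not vanish identically on $C$ is nonzero at some $y\in C$. ∎

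### 2.2 Disjunctive programming

Let $X$ be the feasible set of (MPDC). For $x\in X$, set
$$
E(x):=\sum_{i:\,F(x)\in D_i}\operatorname{span}\widehat{\mathcal N}_{D_i}(F(x)).
$$
*MPDC-LICQ* holds at $x$ if $\ker\nabla F(x)^\top\cap E(x)=\{0\}$. The point $x$ is *strongly stationary* (S-stationary) if $\nabla f(x)+\nabla F(x)^\top\lambda=0$ for some $\lambda\in\widehat{\mathcal N}_D(F(x))$. A direction $d$ is *critical* if $\nabla F(x)d\in\mathcal T_D(F(x))$ and $\nabla f(x)\cdot d\le0$. The second-order necessary condition reads
$$
d^\top\nabla^2(f+\lambda\cdot F)(x)\,d\ge0\quad\text{for all critical }d. \tag{1}
$$

**Proposition 2.2** ([10, Corollary 3.6, Theorems 3.8, 4.2, 4.3]). *Let MPDC-LICQ hold at $x\in X$. Then $\widehat{\mathcal N}_X(x)=\nabla F(x)^\top\widehat{\mathcal N}_D(F(x))$. If $x$ is a local minimizer, then it is S-stationary with a unique multiplier, and (1) holds. If $x$ is S-stationary and (1) is strict for all nonzero critical directions, then $x$ is a local minimizer.*

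For $k\in\{1,2\}$, we call $x$ *stationary of order $k$* for $f$ on a set $X$ if, for each $\varepsilon>0$, it is a local minimizer of $f+\varepsilon\|\cdot-x\|^k$ on $X$. This notion does not depend on the description of $X$ and is invariant under diffeomorphisms.

**Lemma 2.3.** *Let MPDC-LICQ hold at $x\in X$. Then $x$ is stationary of order one if and only if it is S-stationary. It is stationary of order two if and only if it is S-stationary and satisfies (1).*

*Proof.* Stationarity of order one means $-\nabla f(x)\in\widehat{\mathcal N}_X(x)$, so the first claim follows from Proposition 2.2. Adding $\varepsilon\|\cdot-x\|^2$ to $f$ changes neither the multipliers nor the critical directions, and it adds $2\varepsilon\|d\|^2$ to the left-hand side of (1). Applying Proposition 2.2 for each $\varepsilon>0$ gives the second claim. ∎

## 3 Regular reformulations

**Definition 3.1.** Let $X\subset\mathbb R^n$ be closed and $\bar x\in X$. Let $\Phi_1,\dots,\Phi_l$ and $\pi$ be twice continuously differentiable on an open set $\Omega\subset\mathbb R^N$, let each $B_j$ be a union of $r_j$ given polyhedra, and set
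$$
Z:=\{z\in\Omega\mid\Phi_j(z)\in B_j,\ j=1,\dots,l\}.
$$
These data form a *reformulation of $X$ around $\bar x$* if $\pi(Z)\subset X$ and $\pi(Z)$ is a neighborhood of $\bar x$ in $X$. The reformulation is

- *global* if $\pi(Z)=X$,
- *affine* or *analytic* if $\pi$ and all $\Phi_j$ are,
- *regular* if MPDC-LICQ holds at each $z\in Z$, where $B_1\times\dots\times B_l$ is represented by the products of the given polyhedra.

Ordinary equality and inequality constraints are blocks with $r_j=1$. Reformulations by auxiliary variables are covered by taking a projection for $\pi$.

Since $\pi$ is locally Lipschitz continuous, local minimality and stationarity of order $k$ always pass from $\pi(z)$ to $z$. We are interested in the converse.

**Definition 3.2.** A reformulation is *1-exact* if, for each twice continuously differentiable $f$, the map $\pi$ sends stationary points of order one of $f\circ\pi$ on $Z$ to stationary points of order one of $f$ on $X$. It is *2-exact* if this holds for both orders one and two. It is *min-exact* if the corresponding statement holds for local minimizers.

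The model from [10], in which $\Phi_1$ and $\pi$ are the identity and $B_1=\Sigma^n_\kappa$, is affine, regular, and exact in all three senses. Its width is $\binom n\kappa$. The most obvious way of reducing the width fails.

**Example 3.3.** For $n\ge3$, the map $\pi(u,v):=u+v$ on $Z:=\Sigma^n_1\times\Sigma^n_1$ is a global regular reformulation of $\Sigma^n_2$ of width $n$. Near $z=(e_1,-e_1)$, it maps $Z$ into $\mathbb Re_1$. Hence, $z$ is a local minimizer for $f(x)=x_2$, although $\pi(z)=0$ is not S-stationary.

For $z\in Z$, let $E(z)$ be the space from Section 2.2 associated with the constraints of (R).

**Lemma 3.4.** *Consider a regular reformulation and $\bar z\in Z$. There are Euclidean spaces $E_0,\dots,E_l$, cones $K_j\subset E_j$, a product $U$ of arbitrarily small open balls around their origins, and a $C^2$-diffeomorphism $\Psi$ from $U$ onto an open neighborhood of $\bar z=\Psi(0)$ with the following properties.*

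*(a) We have $K_0=E_0$, and $K_j$ is a union of at most $r_j$ convex polyhedral cones for $j\ge1$. With $K:=K_0\times\dots\times K_l$, we have $\Psi^{-1}(Z)=K\cap U$.*

*(b) If $y\in K\cap U$ and $y_j\neq0$ for some $j\ge1$, then $\dim E(\Psi(y))<\dim E(\bar z)$.*

*(c) If the reformulation is affine or analytic, then so is $\Psi$.*

*Proof.* We have $E(z)=E_1(z)\times\dots\times E_l(z)$, where $E_j(z)$ is the corresponding space for the $j$-th block. Set $E_j:=E_j(\bar z)$ and $K_j:=E_j\cap\mathcal T_{B_j}(\Phi_j(\bar z))$. Let $y_j(z)$ be the orthogonal projection of $\Phi_j(z)-\Phi_j(\bar z)$ onto $E_j$.

Near $\Phi_j(\bar z)$, the set $B_j$ is a translate of its tangent cone, and this cone is invariant under translations from $E_j^\perp$. Thus, a point $z$ near $\bar z$ is feasible if and only if $y_j(z)\in K_j$ for all $j\ge1$. By MPDC-LICQ, the derivative of $(y_1,\dots,y_l)$ at $\bar z$ is surjective. We complete this map to a local diffeomorphism by an affine map $y_0$ vanishing at $\bar z$, and we let $\Psi$ be the inverse. This gives (a) and (c).

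For a polyhedron $Q$ and $b\in Q$ close to $\bar b\in Q$, one has $\widehat{\mathcal N}_Q(b)=\widehat{\mathcal N}_Q(\bar b)\cap\{b-\bar b\}^\perp$, see [10, Lemma 2.1]. Hence, $E_j(z)\subset E_j\cap\{y_j(z)\}^\perp$ for $z\in Z$ near $\bar z$, which yields (b). ∎

Whenever this lemma is used, we set $\psi:=\pi\circ\Psi$ and regard each $K_j$ as a subset of $K$ by filling the other components with zeros. The lemma shows that, for regular reformulations,
$$
Y(z):=\nabla\pi(z)\mathcal T_Z(z)
$$
is a finite union of polyhedral cones and, thus, closed. Clearly, $Y(z)\subset\mathcal T_X(\pi(z))$.

**Lemma 3.5.** *Consider a reformulation of $X$, assumed to be regular in (a)–(c).*

*(a) It is 1-exact if and only if $Y(z)^\circ=\widehat{\mathcal N}_X(\pi(z))$ for all $z\in Z$.*

*(b) If it is 2-exact, then $\mathcal T_X(\pi(z))\subset Y(z)\cup(-Y(z))$ for all $z\in Z$.*

*(c) It is min-exact if and only if $\pi\colon Z\to X$ is an open map.*

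*(d) Suppose that for each $z\in Z$ there is some $c>0$ such that every $x'\in X$ near $\pi(z)$ has a preimage $z'\in Z$ with $\|z'-z\|\le c\|x'-\pi(z)\|$. Then the reformulation is 2-exact and min-exact.*

*Proof.* Fix $z\in Z$ and set $x:=\pi(z)$.

(a) The point $z$ is stationary of order one if and only if $-\nabla f(x)\in Y(z)^\circ$. The inclusion $\widehat{\mathcal N}_X(x)\subset Y(z)^\circ$ always holds, and the claim follows.

(b) Suppose that a unit vector $d\in\mathcal T_X(x)$ satisfies $\pm d\notin Y(z)$. As $Y(z)$ is a closed cone, there is some $c<1$ with $(d\cdot v)^2\le c\|v\|^2$ for all $v\in Y(z)$. Set
$$
f(x'):=c\|x'-x\|^2-(d\cdot(x'-x))^2 .
$$
For $z'\in Z$, the distance of $\pi(z')-x$ to $Y(z)$ is $o(\|z'-z\|)$, so $z$ is stationary of order two. The point $x$ is not, since $f$ has vanishing gradient and negative curvature in the tangent direction $d$.

(c) Openness clearly implies min-exactness. If $\pi$ is not open, there are $z\in Z$ and a compact neighborhood $V$ of $z$ in $Z$ such that $\pi(V)$ is not a neighborhood of $\pi(z)$ in $X$. Choose a smooth function $f\le0$ whose zero set is the compact set $\pi(V)$. Then $z$ is a local minimizer, while $\pi(z)$ is not.

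(d) If $z$ is stationary of order $k$ and $\varepsilon>0$, then $f(x')=f(\pi(z'))\ge f(x)-\varepsilon c^k\|x'-x\|^k$ for all $x'\in X$ near $x$. For local minimizers, take $\varepsilon=0$. ∎

## 4 Lower bounds on the width

### 4.1 A linear lower bound

If the width is small, even second-order information on (R) does not ensure S-stationarity for the original problem.

**Theorem 4.1.** *Let $X$ be $\Sigma^n_\kappa$ or $\Sigma^n_{\kappa,+}$, and consider a regular reformulation of $X$ around $0$ of width at most $n-\kappa$. Then there are $i\in[n]$ and $\bar z\in Z$ such that, for $f(x):=-x_i$, the point $\bar z$ is stationary of order two while $\pi(\bar z)$ is not S-stationary. If the reformulation is analytic, $\bar z$ can be chosen to be a local minimizer.*

*Proof.* Among all $z\in Z$ with $\|\pi(z)\|_0=\kappa-1$, choose $\bar z$ with minimal $\dim E(z)$, and apply Lemma 3.4. The set $I_0:=[n]\setminus\operatorname{supp}\pi(\bar z)$ has $n-\kappa+1\ge2$ elements. For $i\in I_0$, the vector $e_i$ is tangent to $X$ at $\pi(\bar z)$, so $\pi(\bar z)$ is not S-stationary for $-x_i$. It suffices to find $i\in I_0$ such that $\psi_i(y)=o(\|y\|^2)$ on $K\cap U$, and such that $\psi_i$ vanishes on $K\cap U$ in the analytic case.

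Shrink $U$ so that $\psi_i$ has no zeros for $i\notin I_0$. At each point of $K\cap U$, at most one of the functions $\psi_i$, $i\in I_0$, is then nonzero. By the choice of $\bar z$ and Lemma 3.4(b), exactly one of them is nonzero at each point of
$$
V:=\{y\in K\cap U\mid (y_1,\dots,y_l)\ne0\}.
$$
In particular, the sign vector of $\psi$ is locally constant on $V$.

Suppose first that at least two of the cones $K_1,\dots,K_l$ differ from $\{0\}$. The nonempty sets $\{y\in K\cap U\mid y_j=a\}$ with $j\ge1$ and $a\ne0$ are star-shaped and cover $V$. Any two of them with different indices $j$ intersect. Hence, $V$ is connected. It is also dense in $K\cap U$. Consequently, all but one of the functions $\psi_i$, $i\in I_0$, vanish on $K\cap U$.

Otherwise, $K$ is a union of at most $n-\kappa$ convex cones. For each such cone $C$, at most one of the functions $\psi_i$, $i\in I_0$, has a second-order Taylor polynomial at $0$ which is nonzero on $\operatorname{span}C$. Indeed, if two of them did, we could choose $d\in C$ at which both lowest-order homogeneous terms are nonzero. Both functions would then be nonzero at $td$ for small $t>0$. In the analytic case, Lemma 2.1 shows that at most one of these functions does not vanish identically on $C\cap U$. Since $|I_0|>n-\kappa$, an index with the required property exists. ∎

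### 4.2 A factorization theorem

Our main bound holds for more general sparsity patterns. Let $\Delta$ be a family of subsets of $[n]$ which contains all singletons and is closed under taking subsets. Its maximal members are called *facets*. We say that $\Delta$ is *branched* if each member which is not a facet lies in at least two facets. Set
$$
X_\Delta:=\{x\in\mathbb R^n\mid\operatorname{supp}x\in\Delta\}.
$$
For $x\in X_\Delta$, the cone $\mathcal T_{X_\Delta}(x)$ is the union of the spaces $\mathbb R^S$ over all facets $S\supset\operatorname{supp}x$. The set $X_\Delta$ coincides with this union near $x$.

**Theorem 4.2.** *Let $\Delta$ be branched. Consider a regular reformulation of $X:=X_\Delta$ around $0$ which satisfies one of the following conditions:*

*(i) it is 2-exact;*

*(ii) it is 1-exact and affine;*

*(iii) it is min-exact and analytic.*

*Then $[n]$ has a partition into possibly empty sets $J_1,\dots,J_l$ such that*
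$$
S\in\Delta\iff S\cap J_j\in\Delta\quad\text{for all }j=1,\dots,l, \tag{2}
$$
*and $r_j$ is at least the number of facets of $\Delta_j:=\{S\in\Delta\mid S\subset J_j\}$.*

*Proof.* Among all $z\in Z$ with $\pi(z)=0$, choose $\bar z$ with minimal $\dim E(z)$, and apply Lemma 3.4.

For $j\ge1$, take finitely many linear forms which describe the convex pieces of $K_j$, and partition $K_j$ into cells according to their signs. Each cell is convex, invariant under positive scaling, and open in its span. Its closure is a union of cells. Call a cell maximal if it does not lie in the closure of another one. A *chamber* is a product $\sigma=K_0\times\sigma_1\times\dots\times\sigma_l$ with maximal cells $\sigma_j$. The closures of the finitely many chambers cover $K$, and $K$ coincides with $\operatorname{span}\sigma$ near each point of a chamber $\sigma$.

*Step 1: the sign vector of $\psi$ is constant on $\sigma\cap U$ for each chamber $\sigma$.*

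Fix $y\in\sigma\cap U$ and set $x:=\psi(y)$. In cases (i) and (ii), $Y(\Psi(y))$ is a subspace contained in $\mathcal T_X(x)$, so it lies in $\mathbb R^S$ for a single facet $S$. Lemma 3.5(a) then gives $\mathcal T_X(x)\subset\mathbb R^S$. In case (iii), Lemma 2.1 yields a facet $S$ with $\psi(\sigma\cap U)\subset\mathbb R^S$. By Lemma 3.5(c), this image is a neighborhood of $x$ in $X$, so again $\mathcal T_X(x)\subset\mathbb R^S$.

Thus, only one facet contains $\operatorname{supp}x$. Since $\Delta$ is branched, $\operatorname{supp}x$ is a facet. Therefore, the sign vector is constant on $X$ near $x$. The claim follows because $\sigma\cap U$ is connected.

*Step 2: cases (i) and (ii).*

Set $A:=\nabla\psi(0)$, $Y_j:=AK_j$, and $Y:=Y(\bar z)=Y_0+\dots+Y_l\subset X$. Lemma 3.5(a) gives $Y^\circ=\{0\}$. We claim that
$$
X=Y\cup(-Y). \tag{3}
$$
In case (i), this follows from Lemma 3.5(b). In case (ii), we have $\psi(y)=Ay$. Given $x\in X$, let $v=Ay$, $y\in K$, be a point of $Y$ nearest to $x$. After scaling $x$, we may assume $y\in U$. Then $\Psi(y)$ is a local minimizer of (R) for $f=\|\cdot-x\|^2$, and 1-exactness gives $x-v\in\widehat{\mathcal N}_X(v)$. This means $x_i=v_i$ whenever $\operatorname{supp}v\cup\{i\}\in\Delta$. It follows first that $\operatorname{supp}v\subset\operatorname{supp}x$, and then that $v=x$. Hence, (3) holds.

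By Step 1 and $\psi(0)=0$, we have $(Ay)_i(Ay')_i\ge0$ for all $i$ whenever $y$ and $y'$ lie in the closure of the same chamber. This applies to $\pm y_0\in K_0$, so $Y_0=\{0\}$. It also applies to $y\in K_j$ and $y'\in K_{j'}$ with $j\ne j'$, which gives
$$
v_iv'_i\ge0\qquad\text{for all }v\in Y_j,\ v'\in Y_{j'},\ j\ne j',\ i\in[n]. \tag{4}
$$
As $Y^\circ=\{0\}$, every coordinate takes both signs on $Y_1\cup\dots\cup Y_l$. By (4), both signs occur on the same set $Y_j$, and the coordinate vanishes on all the others. This defines a partition $J_1,\dots,J_l$ with $Y_j\subset\mathbb R^{J_j}$.

By (3), the members of $\Delta$ are precisely the supports of the vectors in $Y=Y_1+\dots+Y_l$. Therefore, the supports of the vectors in $Y_j$ form $\Delta_j$, and (2) holds. By Lemma 2.1, $A$ maps each convex piece of $K_j$ into a single space $\mathbb R^S$ with $S\in\Delta_j$. Each facet of $\Delta_j$ thus needs its own piece, which proves the bound on $r_j$.

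*Step 3: case (iii).*

Now $\nabla\psi(0)$ may vanish, and we work with $\psi$ itself. Let $y,y'\in K\cap U$ satisfy $y'_j\in\{0,y_j\}$ for all $j\ge1$, with no condition on $y'_0$. We claim that, for all $i$,
$$
\psi_i(y')\ne0\quad\Longrightarrow\quad\psi_i(y)\psi_i(y')>0. \tag{5}
$$
Suppose, say, that $\psi_i(y')>0$. Every chamber $\sigma$ whose closure contains $y$ also has $y'$ in its closure. By Step 1, $\psi_i$ is positive on $\sigma\cap U$. The closures of these chambers cover a neighborhood of $y$ in $K$. Hence, $\psi_i\ge0$ on this neighborhood, and there are points $y^k\to y$ in $K$ with $\psi_i(y^k)>0$. If $\psi_i(y)=0$, reversing the sign of the $i$-th entry of $\psi(y^k)$ yields points of $X$ which converge to $\psi(y)$ and have a negative $i$-th entry. This contradicts openness and proves (5).

For $j\ge1$, set $Y_j:=\psi(K_j\cap U)$. Applying (5) with $y=y_j+y_{j'}$ gives (4). Applying it with $y=0$ shows that $\psi$ vanishes on $K_0\cap U$. Moreover, the choice of $\bar z$ and Lemma 3.4(b) give
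$$
\psi(y_j)\ne0\qquad\text{for all }y_j\in (K_j\cap U)\setminus\{0\},\ j\ge1. \tag{6}
$$

Fix $i\in[n]$ and a small $t\ne0$. By openness, $te_i=\psi(y)$ for some $y\in K\cap U$. Some component $y_j$ with $j\ge1$ is nonzero. By (5) and (6), $\psi(y_j)$ is a positive multiple of $te_i$. Thus, every coordinate takes both signs on $Y_1\cup\dots\cup Y_l$. As in Step 2, we obtain a partition with $Y_j\subset\mathbb R^{J_j}$.

Let $S\in\Delta_j$. By openness, $S=\operatorname{supp}\psi(y)$ for some $y\in K\cap U$. For $j'\notin\{0,j\}$, relation (5) gives $\operatorname{supp}\psi(y_{j'})\subset S\cap J_{j'}=\varnothing$, so $y_{j'}=0$ by (6). Now (5) applies to the points $y$ and $y_j$ in both directions, and we find $S=\operatorname{supp}\psi(y_j)$. Hence, the supports of the vectors in $Y_j$ form $\Delta_j$.

Given $S_j\in\Delta_j$ for $j=1,\dots,l$, choose $y_j\in K_j\cap U$ with $\operatorname{supp}\psi(y_j)=S_j$. By (5), the support of $\psi(y_1+\dots+y_l)$ contains $S_1\cup\dots\cup S_l$. This proves (2). Finally, Lemma 2.1 shows that, for each convex piece $C$ of $K_j$, the set $\psi(C\cap U)$ lies in a single space $\mathbb R^S$ with $S\in\Delta_j$. The bound on $r_j$ follows. ∎

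**Corollary 4.3.** *Under each of the conditions (i), (ii), and (iii), the smallest width of a regular reformulation of $\Sigma^n_\kappa$ around $0$ equals $\binom n\kappa$.*

*Proof.* The family $\Delta=\{S\subset[n]\mid |S|\le\kappa\}$ is branched. If two of the sets $J_j$ were nonempty, a set of $\kappa+1$ elements meeting both would violate (2). Hence, $J_j=[n]$ for some $j$, and $r_j\ge\binom n\kappa$. The model from [10] attains this bound. ∎

The next two examples show that regularity cannot be dropped, and that analyticity in (iii) cannot be weakened to infinite differentiability.

**Example 4.4.** The equation $c=\max\{a,b\}$ is equivalent to $0\le c-a\perp c-b\ge0$, and $\min\{a,b\}=a+b-c$. Thus, $O(n^2)$ affine complementarity constraints describe the computation of $|x_1|,\dots,|x_n|$ followed by a sorting network; see [5] for the use of such networks in extended formulations. Requiring the $(\kappa+1)$-st largest value to vanish gives a reformulation of $\Sigma^n_\kappa$ of width two. All auxiliary variables are Lipschitz functions of $x$, so it is 2-exact and min-exact by Lemma 3.5(d).

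**Example 4.5.** Label the gaps of the middle-thirds Cantor set by the $2n$ vectors $\pm e_i$, cyclically according to the step in which they are removed. Give the two unbounded gaps the label $e_1$. Every open subset of $\mathbb R$ is the positivity set of a nonnegative $C^\infty$ function. Hence, there is a $C^\infty$ map $\theta\colon\mathbb R\to\mathbb R^n$ which vanishes on the Cantor set and is a positive multiple of the label on each gap.

Every neighborhood of a point of the Cantor set contains entire gaps with all labels. Therefore, $\pi(t,w):=\exp(w)\theta(t)$ is an open map from $\mathbb R^2$ onto $\Sigma^n_1$. This reformulation is unconstrained and min-exact.

## 5 Reformulations of linear width

### 5.1 Strong stationarity

By Corollary 4.3, an affine regular 1-exact reformulation of $\Sigma^n_\kappa$ has width at least $\binom n\kappa$. Polynomial substitutions do much better.

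**Theorem 5.1.** *Let $Z:=\Sigma^n_1\times\Sigma^{n-1}_1\times\dots\times\Sigma^{n-\kappa+1}_1$. There is a polynomial map $\pi$ of degree at most $2\kappa-1$ which makes $Z$ a global, regular, and 1-exact reformulation of $\Sigma^n_\kappa$ of width $n$. Moreover,*
$$
\nabla\pi(z)\,\mathbb R^{\operatorname{supp}z}=\mathbb R^{\operatorname{supp}\pi(z)}\qquad\text{for all }z\in Z. \tag{7}
$$

*Proof.* The constraint map is the identity, so regularity is clear. Since $Y(z)=-Y(z)$, Lemma 3.5(a) reduces 1-exactness to
$$
\operatorname{span}Y(z)=\operatorname{span}\mathcal T_{\Sigma^n_\kappa}(\pi(z))\qquad\text{for all }z\in Z. \tag{8}
$$

We use induction on $\kappa$. For $\kappa=1$, take the identity. For $\kappa\ge2$, let $\pi'\colon Z'\to\Sigma^{n-1}_{\kappa-1}$ be given by induction, so that $Z=\Sigma^n_1\times Z'$. Let $\iota_i\colon\mathbb R^{n-1}\to\mathbb R^n$ insert a zero at position $i$, and set
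$$
\pi(u,z'):=u+\sum_{i=1}^n u_i^2\,\iota_i\pi'(z').
$$
Then $\pi(te_i,z')=te_i+t^2\iota_i\pi'(z')$, which shows $\pi(Z)=\Sigma^n_\kappa$.

At $z=(0,z')$, we have $\pi(z)=0$, and $\nabla\pi(z)$ is the projection onto the first block. This gives (7) and (8).

At $z=(te_i,z')$ with $t\ne0$, set $x':=\pi'(z')$ and let $Y'(z')$ be the cone associated with $\pi'$. Then
$$
Y(z)=\mathbb R\,(e_i+2t\,\iota_ix')+\iota_iY'(z'),\qquad
\mathcal T_{\Sigma^n_\kappa}(\pi(z))=\mathbb Re_i+\iota_i\mathcal T_{\Sigma^{n-1}_{\kappa-1}}(x').
$$
By induction, $x'\in\mathbb R^{\operatorname{supp}x'}\subset Y'(z')$, so (8) follows from its counterpart for $\pi'$. Likewise, the left-hand side of (7) equals $\mathbb R(e_i+2t\,\iota_ix')+\iota_i\mathbb R^{\operatorname{supp}x'}=\mathbb R^{\operatorname{supp}\pi(z)}$. ∎

### 5.2 Nonnegative variables

In the proof of Theorem 4.2, different blocks cannot share a coordinate because their contributions could cancel. For nonnegative variables, sharing is possible. It remains to resolve collisions, where two blocks choose the same coordinate. We do this with higher-order terms which follow the parking rule of Konheim and Weiss [7].

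**Theorem 5.2.** *The set $\Sigma^n_{\kappa,+}$ has a global, regular, and analytic reformulation with $\kappa$ blocks of $n$ rays each which is 2-exact and min-exact.*

*Proof.* Let $Z:=(\Sigma^n_{1,+})^\kappa\times\mathbb R^n$, with elements $(u,w)=(u^1,\dots,u^\kappa,w)$. The constraint map $(u,w)\mapsto u$ has full row rank, so MPDC-LICQ holds everywhere. Let $R_{i,k}:=\{i-k+1,\dots,i\}$, with indices read modulo $n$, and define
$$
p_i(u):=\sum_{\varnothing\ne T\subset[\kappa]}\ \prod_{t\in T}\ \sum_{a\in R_{i,|T|}}u^t_a,\qquad \pi_i(u,w):=\exp(w_i)\,p_i(u).
$$
We first show that, on $Z$,
$$
\|p(u)\|_0=|\{t\in[\kappa]\mid u^t\ne0\}|. \tag{9}
$$
Regard each nonzero $u^t$ as a car which prefers the single position in its support. Then $p_i(u)>0$ if and only if, for some $k\in[\kappa]$, at least $k$ cars prefer a position in $R_{i,k}$. Park the cars successively on a cycle of $n$ positions, each at the first free position at or after its preferred one. Since $\kappa<n$, some position stays empty.

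If position $i$ is occupied, let $R_{i,k}$ be the longest run of occupied positions ending at $i$. No car has passed the empty position preceding this run. All $k$ cars parked in the run therefore prefer a position in it, and $p_i(u)>0$. If position $i$ is empty, then, for each $k$, all cars preferring a position in $R_{i,k}$ are parked in $R_{i,k}\setminus\{i\}$. There are fewer than $k$ of them, and $p_i(u)=0$. This proves (9).

In particular, $\pi(Z)\subset\Sigma^n_{\kappa,+}$. Conversely, let $x\in\Sigma^n_{\kappa,+}$. Take the vectors $e_i$, $i\in\operatorname{supp}x$, as the nonzero blocks of $u$. Since $p_i(u)\ge\sum_tu^t_i$, relation (9) gives $\operatorname{supp}p(u)=\operatorname{supp}x$. A suitable $w$ yields $\pi(u,w)=x$.

It remains to verify the assumption of Lemma 3.5(d). Fix $(u,w)\in Z$, and set $x:=\pi(u,w)$ and $S:=\operatorname{supp}x$. By (9), exactly $\kappa-|S|$ blocks of $u$ vanish. Let $S'\subset[n]\setminus S$ have $\kappa-|S|$ elements. Replace the vanishing blocks by the vectors $\tau_ie_i$, $i\in S'$, and call the result $u(\tau)$.

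For $\tau\ge0$, we have $p_i(u(\tau))>0$ for $i\in S$ and $p_i(u(\tau))\ge\tau_i$ for $i\in S'$. By (9), the support of $p(u(\tau))$ is exactly $S\cup\operatorname{supp}\tau$. For $i\in S'$, it follows that
$$
p_i(u(\tau))=\tau_ic_i(\tau)
$$
with a polynomial $c_i$ satisfying $c_i(0)\ge1$.

Regard $(\pi_i)_{i\in S\cup S'}$ as a function of $(w_i)_{i\in S}$ and $\tau$. Its Jacobian at the given point is triangular with positive diagonal. Hence, it has a Lipschitz continuous local inverse. Since the $c_i$ are positive near $0$, this inverse assigns a vector $\tau\ge0$ to each nonnegative point of $\mathbb R^{S\cup S'}$ near $x$. Every point of $\Sigma^n_{\kappa,+}$ near $x$ lies in one of these finitely many subspaces, so Lemma 3.5(d) applies. ∎

Each $p_i$ is a sum of $\kappa$ elementary symmetric polynomials in linear forms. It can therefore be evaluated with polynomially many arithmetic operations.

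## 6 Consequences for specific classes of disjunctive programs

### 6.1 Application to MPCCs, MPVCs, and MPSCs

As in [10, Section 5], complementarity, vanishing, and switching constraints are given by the blocks
$$
B^{\rm CC}:=(\mathbb R_+\times\{0\})\cup(\{0\}\times\mathbb R_+),\qquad
B^{\rm VC}:=(\mathbb R_+\times\{0\})\cup(\mathbb R_-\times\mathbb R_+),\qquad
B^{\rm SC}:=\Sigma^2_1 .
$$
For these blocks, MPDC-LICQ is the usual problem-tailored version of LICQ.

**Corollary 6.1.** *Consider a regular reformulation of $\Sigma^n_\kappa$ around $0$ in which each block is a single polyhedron, $B^{\rm CC}$, or $B^{\rm VC}$. If $\kappa\le n-2$, the block $B^{\rm SC}$ is allowed as well. Then the conclusions of Theorem 4.1 hold with $f(x)=x_i$ or $f(x)=-x_i$.*

*Proof.* For $\kappa\le n-2$, Theorem 4.1 applies. For $\kappa=n-1$, we follow its proof. The only case not covered there is that exactly one of $K_1,\dots,K_l$ is nontrivial and this cone is nonconvex. It then equals $B^{\rm CC}$ or $B^{\rm VC}$, since the two pieces of these sets meet only at the origin.

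Thus, $V$ is dense in $K\cap U$ and has two connected components. On each component, exactly one of the four functions $\pm\psi_i$, $i\in I_0$, is negative. One of these functions is therefore nonnegative on $K\cap U$, and $\bar z$ is a local minimizer for the corresponding objective. The point $\pi(\bar z)$ is not S-stationary because $e_i$ and $-e_i$ are both tangent directions. ∎

The case $n=2$, $\kappa=1$ shows that even a single switching constraint has no regular 1-exact reformulation as an MPCC or MPVC.

### 6.2 Application to CCMPs

Let
$$
X^{\rm C}:=\{x\in\Sigma^n_\kappa\mid g(x)\le0,\ h(x)=0\}
$$
with twice continuously differentiable $g$ and $h$. By [10, Section 5.3], MPDC-LICQ at $x\in X^{\rm C}$ is the condition CC-LICQ from [4]. It requires that the gradients of the active components of $g$ and of all components of $h$, restricted to the coordinates in $\operatorname{supp}x$, be linearly independent.

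**Corollary 6.2.** *Let CC-LICQ hold at $\bar x\in X^{\rm C}$, and let $s:=\|\bar x\|_0<\kappa$. Every regular 1-exact reformulation of $X^{\rm C}$ around $\bar x$ has width at least $n-\kappa+1$. Every regular reformulation around $\bar x$ which satisfies one of the conditions (i)–(iii) of Theorem 4.2 has width at least $\binom{n-s}{\kappa-s}$.*

*Proof.* Let $P$ delete the coordinates in $S:=\operatorname{supp}\bar x$. Choose an open neighborhood $O$ of $\bar x$ on which these coordinates stay nonzero, the inequalities inactive at $\bar x$ stay inactive, and the remaining constraint gradients, restricted to $S$, stay independent. Then $P(X^{\rm C}\cap O)\subset\Sigma^{n-s}_{\kappa-s}$.

Fix $x\in X^{\rm C}\cap O$. By the implicit function theorem, there is some $c>0$ such that each $v$ near $Px$ equals $Px'$ for a point $x'$ with $\|x'-x\|\le c\|v-Px\|$ at which the remaining constraints have the same values as at $x$. If $v\in\Sigma^{n-s}_{\kappa-s}$, then $x'\in X^{\rm C}$. As in Lemma 3.5(d), stationarity of either order and local minimality pass from $x$ to $Px$.

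Restricting the given reformulation to $\pi^{-1}(O)$ and replacing $\pi$ by $P\circ\pi$ thus gives a reformulation of $\Sigma^{n-s}_{\kappa-s}$ around $0$ with the same width and properties. Theorem 4.1 and Corollary 4.3 complete the proof. ∎

**Corollary 6.3.** *If CC-LICQ holds at every point of $X^{\rm C}$, then $X^{\rm C}$ has a global, regular, and 1-exact reformulation of width $n$.*

*Proof.* Add the constraints $g(\pi(z))\le0$ and $h(\pi(z))=0$ to the reformulation from Theorem 5.1. For the blocks of that theorem, $E(z)^\perp=\mathbb R^{\operatorname{supp}z}$. By (7), MPDC-LICQ for the enlarged system at $z$ is therefore equivalent to CC-LICQ at $\pi(z)$.

Let $z$ be S-stationary with multipliers $\lambda$ and $\rho$ for the added constraints. Then $z$ is stationary of order one for $(f+\lambda\cdot g+\rho\cdot h)\circ\pi$ on the set $Z$ from Theorem 5.1. By that theorem, $\pi(z)$ is stationary of order one for $f+\lambda\cdot g+\rho\cdot h$ on $\Sigma^n_\kappa$. Hence, $\pi(z)$ is S-stationary for the CCMP with the same $\lambda$ and $\rho$, and Lemma 2.3 yields the claim. ∎

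## 7 Final remarks

Among reformulations which satisfy MPDC-LICQ at all feasible points, the model of the cardinality constraint from [10] has the smallest possible width if both optimality conditions of that paper are to be preserved. Linear width suffices for strong stationarity alone, and it suffices for both conditions if the variables are nonnegative. In these two situations, we have not determined the exact optimum between $n-\kappa+1$ and $n$.

Our lower bounds concern the format (R) and require exactness for all objective functions, not merely generic ones. They do not cover surrogates which add a term in the auxiliary variables to the objective, such as the regularized reformulation in [8]. Whether a comparable bound holds for such surrogates remains open.
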